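# The Size of the Exterior Influence in Causal Information Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Information Integration $\Phi_{CII}$ is the KL-divergence from a system to the systems whose nodes are coupled only by a hidden exterior influence. Its definition allows this influence arbitrarily many states, whereas the em-algorithm works with a fixed number $m$. We determine what this restriction costs for $n$ nodes with $q$ states each. For all sufficiently large $n$, the smallest $m$ that gives the correct value for every system is exactly $(q^2-q+1)^n-1$, which is $3^n-1$ for binary nodes. Equivalently, the Carathéodory–Fenchel bound on the shared randomness of Bell-local correlations is attained. At every exponential rate of $m$ between $q^n$ and this threshold, the worst-case error is $q^n/m$ up to subexponential factors. We also find the exact error exponent for systems without causal cross-connections. It separates from the general exponent at $m=q^{(2-1/q)n}$.

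*keywords:* Integrated Information; Latent Variables; Mixture Models; Carathéodory Number; Local Polytope

## 1 Introduction

Information geometric measures of Integrated Information compare a Markov process with a split model, in which no node acts on another [1, 2]. In Reference [3] Langer and Ay add a latent variable $W$ to the split model, so that correlations caused by the environment are not counted as integration. Their measure $\Phi_{CII}$ is the limit of a decreasing sequence $\Phi^m_{CII}$, where $m$ is the number of states of $W$. They calculate $\Phi^m_{CII}$ for several values of $m$ and observe that the results settle as $m$ grows.

We ask how far $\Phi^m_{CII}$ can be from $\Phi_{CII}$, and from which $m$ on the two agree. Any difference is reported as integration, although it only reflects that the modeled environment is too small.

If the nodes ignore their own past, the split model is a mixture of product distributions. Montúfar shows in Reference [4], for prime powers $q$, that $q^{n-1}$ components are then necessary and sufficient. Divergence bounds for smaller mixtures are given in Reference [5].

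The full split model is known in physics as the local polytope of a Bell experiment, with $X_i$ as the setting and $Y_i$ as the outcome of party $i$ [6]. The closest earlier work uses this language. Donohue and Wolfe [7] ask how many hidden states generate the whole polytope. They prove the upper bounds recalled in Theorem 1.1, derive a lower bound by counting parameters on a particular face, and obtain the value 4 for two binary parties. Upper bounds for networks appear in Reference [8]. To our knowledge, the exact number for large systems has remained open, and the error $\Phi^m_{CII}-\Phi_{CII}$ has not been analyzed.

In Section 2.1 we show that the dimension bound of Reference [7] is exact for large $n$. In Section 2.2 we determine the exponent of the error below this threshold. The longer proofs are in Appendix B.

### 1.1 Split Models with a Bounded Exterior Influence

Fix $q\ge 2$, let $\mathcal X=\mathcal Y=\mathbb Z_q^n$ and put
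$$d=q^2-q+1 .$$
A *system* is a strictly positive distribution $\tilde P$ on $\mathcal X\times\mathcal Y$ with equal marginals, that is, one step of a stationary Markov process. Every strictly positive kernel, together with its stationary distribution, defines a system. Logarithms without a base are natural.

**Definition 1** (Causal Information Integration [3]). Let $\mathcal K^m$ be the compact set of kernels
$$K(y|x)=\sum_{w=1}^m Q(w)\prod_{i=1}^n Q(y_i|x_i,w),$$
where zero probabilities are allowed, and let $\mathcal K=\bigcup_m\mathcal K^m$. We set
$$D(\tilde P\,\|\,K)=\sum_{x,y}\tilde P(x,y)\log\frac{\tilde P(y|x)}{K(y|x)},$$
$$\Phi^m_{CII}(\tilde P)=\min_{K\in\mathcal K^m}D(\tilde P\,\|\,K),\qquad \Phi_{CII}(\tilde P)=\min_{K\in\mathcal K}D(\tilde P\,\|\,K).$$

This agrees with Reference [3], because the projection preserves the distribution of $X$ and the strictly positive parameters are dense. The set $\mathcal K$ is a polytope of dimension $d^n-1$, see Appendix A.

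**Theorem 1.1** (Appendix B of Reference [7]). *If $m\ge\min\{q^{q(n-1)},\,d^n-1\}$, then $\mathcal K^m=\mathcal K$.*

For the first bound, $W$ lists the deterministic responses of $n-1$ nodes. The second follows from Fenchel's theorem [9]: every point in the convex hull of a compact connected subset of $\mathbb R^D$ is a mixture of at most $D$ points of that subset.

## 2 The Number of Hidden States

### 2.1 Exact Values

**Definition 2.** Let $m^\star(n)$ be the smallest $m$ such that $\Phi^m_{CII}=\Phi_{CII}$ for all systems with $n$ nodes.

Our lower bounds come from faces of $\mathcal K$ that contain no product kernels other than their vertices. Such faces are also used in References [4, 7]. The face in Reference [7] consists of the kernels whose outputs sum to zero whenever all inputs agree. Calculating its dimension exactly gives a bound for every $n$.

**Proposition 1.** *For all $n\ge2$,*
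$$m^\star(n)\ \ge\ d^n-(q-1)q^n-\binom q2(q-1)^2\,(2^{n-1}-1).$$

This leaves an exponentially large gap to Theorem 1.1. We close it by constructing a facet of the required kind.

**Theorem 2.1.** *If $n\ge q^8(2q^2+12q+4)^4$, then*
$$m^\star(n)=(q^2-q+1)^n-1 .$$
*For every smaller $m$ there is a system with $\Phi_{CII}=0<\Phi^m_{CII}$.*

If the nodes are required to be deterministic, a generic element of $\mathcal K$ needs $d^n$ hidden states. Noisy nodes add $n(d-1)$ parameters per hidden state, so a parameter count suggests a saving by a factor of order $n$. In the worst case they save exactly one state.

### 2.2 Approximate Values

**Definition 3.** The *truncation error* is
$$\varepsilon(n,m)=\sup_{\tilde P}\big(\Phi^m_{CII}(\tilde P)-\Phi_{CII}(\tilde P)\big),$$
where $\tilde P$ ranges over the systems with $n$ nodes.

An upper bound follows from the classical analysis of Laplace's add-one estimator.

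**Proposition 2.** *For all $n$ and $m$,*
$$\varepsilon(n,m)\le\log\Big(1+\frac{q^n-1}{m}\Big).$$

*Proof of Proposition 2.* Write the minimizer $K\in\mathcal K$ as a mixture of deterministic kernels, and draw $m-1$ of them independently from this mixture. Let $N_{xy}$ count those that map $x$ to $y$. The kernel
$$K'(y|x)=\frac{N_{xy}+1}{m-1+q^n}$$
mixes the samples with the uniform kernel, so it lies in $\mathcal K^m$. Since $N_{xy}$ is binomial, $\mathbb E[1/(N_{xy}+1)]\le 1/(mK(y|x))$. Jensen's inequality gives
$$\mathbb E\log\frac{K(y|x)}{K'(y|x)}\le\log\frac{m-1+q^n}{m}.$$
Averaging over $\tilde P$ completes the proof. ∎

This argument makes no use of the dimension of $\mathcal K$. Nevertheless its exponent is optimal up to the rate at which the error vanishes.

**Theorem 2.2.** *For $1\le\rho<\log_q d$,*
$$\lim_{n\to\infty}-\frac1n\log_q\varepsilon\big(n,\lfloor q^{\rho n}\rfloor\big)=\rho-1 .$$

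The systems in the proof have rare transitions, each of which is explained cheaply only by a hidden state of its own.

#### 2.2.1 Systems without Causal Cross-Connections

Let $\varepsilon_0(n,m)$ be the supremum of $\Phi^m_{CII}$ over the systems with $\Phi_{CII}=0$. This is the largest amount of integration that truncation can report where there is none. Put
$$R(\theta)=\theta\log_q(q^2-q)-\theta\log_q\theta-(1-\theta)\log_q(1-\theta).$$
On $[0,1-1/d]$ this function increases from $0$ to $\log_q d$, and $R(1-1/q)=2-1/q$. We write $R^{-1}$ for its inverse on this interval.

**Theorem 2.3.** *For $1\le\rho<\log_q d$,*
$$\lim_{n\to\infty}-\frac1n\log_q\varepsilon_0\big(n,\lfloor q^{\rho n}\rfloor\big)=\begin{cases}\rho-1,&\rho\le 2-1/q,\\ R^{-1}(\rho),&\rho\ge 2-1/q.\end{cases}$$

For $\rho>2-1/q$ we have $R^{-1}(\rho)>\rho-1$. In this range the largest errors therefore occur only for systems that do integrate information.

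### 2.3 Comparison

Table 1 evaluates Proposition 1 and Theorem 1.1 for binary nodes, the case used in the experiments of Reference [3].

**Table 1.** Bounds on $m^\star(n)$ for $q=2$. The last column is Theorem 2.1.

| $n$ | 2 | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|---|
| Lower bound | 4 | 16 | 58 | 196 | 634 | $3^n-1$ |
| Upper bound | 4 | 16 | 64 | 242 | 728 | $3^n-1$ |

The five-node experiments in Reference [3] use up to 16 hidden states. This may be adequate for those particular Ising models, but exactness for all five-node systems requires at least 196.

For large binary systems three scales appear:

- About $2^n/\epsilon$ states guarantee accuracy $\epsilon$.
- Beyond $2^{3n/2}$ states, $\varepsilon_0$ decays faster than $\varepsilon$.
- As the rate of $m$ approaches that of $3^n$, the rates of $\varepsilon$ and $\varepsilon_0$ approach those of $(2/3)^n$ and $2^{-2n/3}$. At $m=3^n-1$ both errors are zero.

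## 3 Discussion

We have determined how large the exterior influence in $\Phi_{CII}$ has to be, exactly for large $n$ and on the exponential scale for a prescribed error. The number $q^{n-1}$ for nodes without memory gives the right rate for fixed accuracy. The exact value requires $(q^2-q+1)^n-1$ states, because $W$ also has to coordinate how the nodes respond to each of their possible past states. In the terminology of Reference [7], Theorem 2.1 gives the classical Carathéodory number of the Bell scenario with $n$ parties, $q$ settings and $q$ outcomes, for all large $n$.

Two limitations remain. The bound on $n$ in Theorem 2.1 is very large and has not been optimized. Some condition on $n$ is needed, since Table 1 shows that the formula fails for two, three and four binary nodes. We do not know where it starts to hold. Furthermore, our results concern global minima. A run of the em-algorithm that ends in a local minimum incurs an additional error.

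## Appendix A Response Tables

A *table* $v\in\mathcal V=(\mathbb Z_q^q)^n$ has $nq$ entries. The entry $v_i(c)$ is the output of node $i$ on input $c$, and we write $v(x)=(v_i(x_i))_i$. A distribution $\nu$ on $\mathcal V$ defines the kernel
$$K_\nu(y|x)=\nu\{v:v(x)=y\}.$$
The product kernels arise from the distributions with independent entries. Hence $\mathcal K^m$ consists of the $K_\nu$ for which $\nu$ is a mixture of $m$ product distributions, and $\mathcal K$ is the convex hull of the deterministic kernels $K_v$ [6].

Let $\mathcal L$ be the space of functions
$$F(v)=\sum_x f(x,v(x)).$$
The mean of such an $F$ under $\nu$ depends only on $K_\nu$. The space $\mathcal L$ is spanned by the functions that involve at most one entry of each node.

Put $\zeta=e^{2\pi \mathrm i/q}$ and $\chi_\kappa(v)=\zeta^{\sum_{i,c}\kappa_i(c)v_i(c)}$. We call the label $\kappa$ *admissible* if each $\kappa_i\in\mathbb Z_q^q$ has at most one nonzero entry. The $d^n$ admissible characters form a basis of the complexification of $\mathcal L$. In particular $\dim\mathcal K=d^n-1$.

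**Definition 4.** A set $A\subseteq\mathcal V$ is *facial* if it is the zero set of a nonnegative $F\in\mathcal L$. It is *isolated* if no two of its elements differ in exactly one entry. Its *rank* is the dimension of the restriction of $\mathcal L$ to $A$.

If $A$ is facial and $G\in\mathcal L$ is nonnegative on $A$, then the zeros of $G$ in $A$ form a facial set. To see this, add a large multiple of $F$ to $G$.

**Lemma 1.** *Let $A$ be facial and isolated of rank $r$, and let $m<r$. Then some system has $\Phi_{CII}=0<\Phi^m_{CII}$.*

*Proof of Lemma 1.* The convex hull of $\{K_v:v\in A\}$ has dimension $r-1$. It therefore contains a kernel $K$ that is not a mixture of $m$ of these vertices.

Suppose that $K=K_\nu$ for a mixture $\nu$ of $m$ product distributions. The mean of $F$ under $\nu$ is zero, so each component of positive weight is supported in $A$. Its support is a product set, and thus a single point by isolation. This contradicts the choice of $K$, so $K\notin\mathcal K^m$.

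Since $\mathcal K^m$ is closed, a small admixture of the uniform kernel gives a strictly positive kernel in $\mathcal K\setminus\mathcal K^m$. It defines the required system. ∎

## Appendix B Proofs

### Proof of Proposition 1

The subgroup $A=\{v:\sum_i v_i(c)=0\text{ for all }c\}$ is isolated. It is facial because each condition is read off from the output at a constant input. Its rank is the number of distinct restrictions of admissible characters. Two characters agree on $A$ exactly when their labels differ by $(b,\dots,b)$ for some $b\in\mathbb Z_q^q$.

Suppose that $\kappa$ and $\kappa+(b,\dots,b)$ are admissible and $b\ne0$. Then $b$ has one or two nonzero entries. In the first case all $\kappa_i$ lie on the coordinate axis of $b$. In the second case each $\kappa_i$ is the negative of one of the two axis components of $b$. The classes with more than one admissible label are therefore the following:

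- The $d$ labels with $\kappa_1=\dots=\kappa_n$ form one class.
- The $q(q^n-q)$ other labels that lie on a common axis form classes of size $q$.
- The $\binom q2(q-1)^2(2^n-2)$ labels in which the $\kappa_i$ take exactly two values, nonzero and on different axes, form classes of size 2.

Subtracting the repetitions from $d^n$ gives the stated number. Lemma 1 completes the proof. ∎

### Proof of Theorem 2.1

By Theorem 1.1 and Lemma 1, it suffices to find a facial isolated set of rank $d^n-1$. The inequality below rests on the modular counting argument familiar from References [10, 11]. The task is to make its zero set isolated and of maximal rank at the same time.

**Step 1: Construction.** Let $M=2q(q+6)+4$ and $C=\{t\in\mathbb Z_q^M:\sum_j t_j=0\}$. For each ordered quadruple $(j,k,l,p)$ of distinct indices, split the remaining indices into blocks $B_1,\dots,B_{q+6}$ of size $2q$. For $\lambda,\mu\in\mathbb Z_q^4$ of additive order $q$, define the *frame* $(t_c)_{c\in\mathbb Z_q}$ by
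$$t_0=e_j-e_k+\sum_{r=1}^4\lambda_r1_{B_r},\qquad t_1=e_l-e_p+\sum_{r=1}^4\mu_r1_{B_{4+r}},$$
$$t_c=1_{B_{7+c}}\quad(2\le c\le q-1).$$
The vectors of a frame lie in $C$ and have disjoint supports. For $s\neq0$, each $st_c$ has at least $2q$ nonzero coordinates.

There are at most $M^4q^8\le n$ frames. Assign a frame $(t_{i,c})_c$ to each node $i$ so that every frame occurs, and put
$$\sigma(v)=-e_1+\sum_{i,c}v_i(c)\,t_{i,c}.$$
For distinct unit vectors $\lambda,\lambda'$ we have $t_0(\lambda)+t_0(\lambda')-t_0(\lambda+\lambda')=e_j-e_k$. Hence $\sigma$ maps $\mathcal V$ onto $C-e_1$.

Let $[s]\in\{0,\dots,q-1\}$ represent $s\in\mathbb Z_q$, and define
$$F(v)=\sum_{j=1}^M[\sigma_j(v)]-(q-1).$$
Each $\sigma_j$ involves at most one entry of each node, so $F\in\mathcal L$. The sum is nonnegative and congruent to $-1$ modulo $q$, so $F\ge0$. Its zero set is $A=\sigma^{-1}(S)$, where
$$S=\Big\{\sigma:\sum_j[\sigma_j]=q-1\Big\}.$$
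Two elements of $S$ differ in at most $2q-2$ coordinates, while changing one entry of $v$ changes at least $2q$. Thus $A$ is isolated.

It remains to show that every combination $G\ne0$ of admissible characters that vanishes on $A$ is a multiple of $F$.

**Step 2: Reduction to a function of $\sigma$.** The set $A$ is invariant under the kernel $H$ of the linear part of $\sigma$. Group the characters of $G$ by their restriction to $H$. Each resulting part of $G$ is a linear combination of $H$-translates of $G$, so it vanishes on $A$. We may therefore assume that there is only one part. Then
$$G(v)=\chi_\kappa(v)\,g(\sigma(v)),\qquad g(\sigma)=\sum_{u\in U}g_u\zeta^{\langle u,\sigma\rangle}.$$
Here all $g_u\ne0$, the vectors in $U\subseteq\mathbb Z_q^M$ are distinct modulo constant vectors, and $g$ vanishes on $S$. Admissibility implies that, for every node $i$ and every $u\in U$,
$$\langle u,t_{i,0}\rangle=-\kappa_i(0)\quad\text{or}\quad\langle u,t_{i,1}\rangle=-\kappa_i(1).\tag{1}$$

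**Step 3: Classes.** The *classes* of a pair $\{j,k\}$ are the nonempty level sets of $u\mapsto u_j-u_k$ on $U$. A class is *wide* if it contains two vectors whose difference is not constant outside $\{j,k\}$. Otherwise it is *narrow*.

*(a) Every class has at least two elements.* The set $S$ contains $se_j+(q-1-s)e_k$ for $s=0,\dots,q-1$. Hence
$$\sum_u g_u\zeta^{-u_k}\zeta^{s(u_j-u_k)}=0\quad\text{for all }s.$$
By Fourier inversion, the nonzero numbers $g_u\zeta^{-u_k}$ sum to zero on each class.

*(b) Every pair has at most one wide class.* Suppose that $u,u'$ and $z,z'$ witness two different wide classes of $\{j,k\}$.

There are indices $l,p\notin\{j,k\}$ that are separated by both $u-u'$ and $z-z'$, meaning that each of these vectors takes different values at $l$ and $p$. Indeed, take two indices separated by $u-u'$. If $z-z'$ agrees on them, take a third index at which $z-z'$ has another value. Then $u-u'$ separates this index from one of the first two.

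Three homogeneous integer equations in four unknowns have a nonzero integer solution with greatest common divisor 1. Its reduction modulo $q$ has order $q$. We can therefore choose $\lambda,\mu$ for the quadruple $(j,k,l,p)$ so that the block parts of $t_0$ and $t_1$ are orthogonal to $u-u'$, $z-z'$ and $u-z$. For this frame,
$$\langle u,t_0\rangle=\langle u',t_0\rangle\ne\langle z,t_0\rangle=\langle z',t_0\rangle,$$
$$\langle u,t_1\rangle\ne\langle u',t_1\rangle,\qquad\langle z,t_1\rangle\ne\langle z',t_1\rangle .$$
At a node with this frame, one of the pairs $u,u'$ and $z,z'$ fails the first alternative of (1). Both of its members must then satisfy the second, which is impossible.

**Step 4: The shape of $U$.** Let $u$ lie in a narrow class of $\{j,k\}$. By (a), the class contains a vector that equals $u+s(e_j+e_k)$ modulo constants, with $s\ne0$. This has two consequences:

1. For every pair disjoint from $\{j,k\}$, the vector $u$ lies in a wide class.
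2. Every pair that meets $\{j,k\}$ in one index has at least two classes.

By (a) we have $|U|\ge2$, so some pair has at least two classes. By (b) it has a narrow class. Repeated use of consequence 2 and (b) shows that every pair has a narrow class. By consequence 1 and (b), every pair also has exactly one wide class.

Let $b_{lp}$ be the value of $u_l-u_p$ on the wide class of $\{l,p\}$. Given distinct $l,p,r$, take $u$ from a narrow class of a pair disjoint from them. Consequence 1 gives $b_{lp}+b_{pr}=b_{lr}$. Hence $b_{lp}=b_l-b_p$ for some $b\in\mathbb Z_q^M$.

For $u\in U$, the vector $u-b$ separates exactly those pairs for which $u$ lies in a narrow class. By consequence 1 it cannot separate two disjoint pairs. If it separates $j$ and $k$, it is therefore constant outside $\{j,k\}$, and it takes the same constant value at $j$ or at $k$. So every $u\in U$ has the form $b+se_j$ modulo constants.

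**Step 5: Conclusion.** On $C-e_1$ we can now write
$$g(\sigma)=\zeta^{\langle b,\sigma\rangle}\Big(\sum_jf_j(\sigma_j)-\alpha\Big),\qquad f_j(0)=0 .$$
Vanishing on $S$ gives $f_j(s)+f_l(q-1-s)=\alpha$ for $j\ne l$, so all $f_j$ equal one function $f$. For $0\le s\le q-2$ it also gives
$$f(s)+f(1)+f(q-2-s)=\alpha=f(s+1)+f(q-2-s).$$
Thus $f(s)=[s]f(1)$ and $\alpha=(q-1)f(1)$. It follows that $G$ is a nonzero multiple of $\chi_{\kappa'}F$ for some label $\kappa'$.

As a function of $\sigma$, $F$ has nonzero Fourier coefficients at $0$ and at every $e_j$. They are $(M/2-1)(q-1)$ and $1/(\zeta^{-1}-1)$, respectively. The first shows that $\kappa'$ is admissible. Suppose that $\kappa'_i(c_0)\ne0$. Choose $c\ne c_0$ and $j$ in the support of $t_{i,c}$. The coefficient at $e_j$ then yields a character of $G$ whose label has two nonzero entries at node $i$. This is a contradiction, so $\kappa'=0$ and $G$ is a multiple of $F$. ∎

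### Proof of Theorem 2.2

Proposition 2 gives the upper bound on $\varepsilon$. For the lower bound we need a face in which every vertex has a private transition, while no table realizes many of these transitions.

**Lemma 2.** *Let $1\le\rho<\log_qd$ and $\epsilon>0$. There are a number of nodes $g$, a facial isolated set $A$ of tables on $g$ nodes, inputs $(x_v)_{v\in A}$ and a number $\Delta$ such that:*

1. *$|A|>q^{\rho g}$ and $\Delta\le q^{(\rho-1+\epsilon)g}$.*
2. *If $v,v'\in A$ and $v'(x_v)=v(x_v)$, then $v'=v$.*
3. *For every table $u$, at most $\Delta$ elements $v\in A$ satisfy $u(x_v)=v(x_v)$.*
4. *Every input equals $x_v$ for at most $\Delta$ elements $v\in A$.*

*Proof of Lemma 2.* Choose $\theta\in(0,1-1/d]$ with $\rho<R(\theta)<\rho+\epsilon$. Let $k$ be a large multiple of $q$ and let $h=\lfloor\theta k/q\rfloor$.

*One block.* For a table $a$ on $k$ nodes put $T_c=\{i:a_i(c)\ne0\}$. Let $A_0$ consist of the tables for which the $T_c$ are pairwise disjoint and
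$$|T_c|=h,\qquad \sum_ia_i(c)=h\ \text{ in }\mathbb Z_q\qquad\text{for all }c.\tag{2}$$
Each $T_c$ admits between $(q-1)^{h-2}$ and $(q-1)^h$ choices of values, so $|A_0|=q^{R(\theta)k+o(k)}$. The sum conditions make $A_0$ isolated.

The conditions (2) are read off at constant inputs, so they define a facial set. On this set, for $c\ne c'$,
$$|T_c\cap T_{c'}|=h^2-\sum_{i\ne j}1[a_i(c)\ne0]\,1[a_j(c')\ne0].$$
The right side belongs to $\mathcal L$. Hence $A_0$ is the zero set of some nonnegative $F_0\in\mathcal L$.

An input $x$ *exposes* $a\in A_0$ if $x_i=c$ for all $c$ and all $i\in T_c$. The output then displays all $qh$ nonzero entries of $a$, so no other element of $A_0$ gives the same output at $x$.

Call $x$ *balanced* if every symbol occurs in it $k/q$ times. There are $q^{k-o(k)}$ balanced inputs. Exposure defines a biregular bipartite graph with positive degrees between them and $A_0$. By Hall's theorem we can assign to every $a\in A_0$ an exposing input $\xi(a)$ so that each input is used at most
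$$\Lambda=\big\lceil |A_0|/\#\{\text{balanced inputs}\}\big\rceil=q^{(R(\theta)-1)k+o(k)}$$
times.

*A chain of blocks.* We link $L$ blocks in the manner of the "guess your neighbor's input" game [12]. Let $g=kL$, and let $A$ consist of the tables
$$v=\big(a^1,\ a^2+\xi(a^1),\ \dots,\ a^L+\xi(a^{L-1})\big),\qquad a^1,\dots,a^L\in A_0 .$$
Adding $\xi$ to a table means adding $\xi_i$ to every entry of node $i$. Put $x_v=(\xi(a^1),\dots,\xi(a^L))$.

Compare two sequences $(a^1,\dots,a^L)$ at the first block in which they differ. The shifts agree in that block. This shows that $|A|=|A_0|^L$, that $A$ is isolated, and that property 2 holds.

We prove that $A$ is facial by induction over the blocks, starting from $A_0$. Suppose that the tables whose first $l$ blocks have the stated form constitute a facial set. On this set, the indicator of a given prefix $(a^1,\dots,a^l)$ equals the indicator $I_{a^1,\dots,a^l}$ of its private input-output pair on those blocks. The nonnegative function
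$$\sum_{a^1,\dots,a^l}I_{a^1,\dots,a^l}\cdot F_0\big(v^{l+1}-\xi(a^l)\big)$$
belongs to $\mathcal L$ and imposes the required form on block $l+1$.

Finally, let $u(x_v)=v(x_v)$. For $l\ge2$, block $l$ of this equation reads
$$u^l(\xi(a^l))=a^l(\xi(a^l))+\xi(a^{l-1}).$$
Thus $u$ and $a^l$ determine $\xi(a^{l-1})$, which leaves at most $\Lambda$ choices for $a^{l-1}$. Property 3 holds with $\Delta=|A_0|\Lambda^{L-1}$. Property 4 holds because $\Lambda^L\le\Delta$. Property 1 holds once $k$ and $L$ are large. ∎

**Step 1: Many copies.** Fix the objects of Lemma 2 and take $\lfloor(n-1)/g\rfloor$ copies on disjoint sets of nodes. From now on $A$ denotes the Cartesian product, $N=|A|$, and $\Delta$ denotes the corresponding power of the original number. Isolation and properties 2–4 are preserved. For large $n$ and $m=\lfloor q^{\rho n}\rfloor$,
$$N\ge2m\ge q^n,\qquad \Delta\le q^{(\rho-1+\epsilon)n}.$$

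The remaining nodes, between 1 and $g$ of them, serve as a flag with $s\le q^g$ states. Write $x=(x_0,x')$ and $y=(y_0,y')$, with the flag first.

Add the suitably scaled defining functions of the copies, each averaged over the inputs of the other copies. This gives a function $F(v)=\sum_{x'}f(x',v(x'))$ with
$$F=0\text{ on }A,\qquad F\ge1\text{ off }A,\qquad |f|\le Cnq^{-n},$$
where $C\ge1$ does not depend on $n$.

**Step 2: The system.** Let $K_A$ be the kernel of the uniform distribution on $A$. Define $K\in\mathcal K$ by
$$K(y|x)=\begin{cases}K_A(y'|x')/s,&y_0=0,\\ q^{-n},&y_0\ne0.\end{cases}$$
Let $E=\{(x_v,v(x_v)):v\in A\}$, and put
$$\delta=\frac1{4Cn},\qquad\gamma=\frac{\delta}{2\Delta},\qquad \beta=\gamma1_E-\delta f,\qquad\bar\beta(x')=\sum_{y'}K_A(y'|x')\beta(x',y').$$
Let $b(x,y)=\beta(x',y')-\bar\beta(x')$ if $x_0=\mathbf 1$ and $y_0=0$, and let $b(x,y)=0$ otherwise. Properties 2 and 4 give
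$$\bar\beta\le\gamma\Delta/N+q^{-n}/4\le3q^{-n}/4.$$
Hence, for $x_0=\mathbf 1$ and $y_0=0$,
$$q^{-n}+b(x,y)\ge\gamma1_E(x',y').\tag{3}$$

It follows that $K(y|x)(1+q^nb(x,y))$ is a Markov kernel. From every state it reaches each $y$ with $y_0\ne0$ with probability $q^{-n}$. Its stationary distribution $\pi$ is therefore unique, and $\pi(x)=q^{-n}$ for $x_0\ne0$. The stationary joint distribution is
$$\tilde P(x,y)=K(y|x)\big(\pi(x)+b(x,y)\big).$$

**Step 3: Comparison with $m$ hidden states.** Let $K'\in\mathcal K^m$ and $\psi(z)=z-1-\log z\ge0$. Since $\pi+b\ge0$,
$$D(\tilde P\,\|\,K')-D(\tilde P\,\|\,K)\ \ge\ \mathbb E_{\tilde P}\,\psi(K'/K)-\sum_{x,y}b(x,y)K'(y|x).\tag{4}$$

We have $K'(0,y'|\mathbf 1,x')=\mu\{u:u(x')=y'\}$, where $\mu$ is a nonnegative combination of $m$ product distributions on tables. Let $\eta$ be the mass of $\mu$ outside $A$, and let $c(u)$ count the pairs in $E$ that $u$ realizes. Then $c=1$ on $A$, $c\le\Delta$ everywhere, and $\sum_{x'}\bar\beta(x')=\gamma$. Therefore
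$$-\sum_{x,y}bK'=\sum_u\mu(u)\big(\delta F(u)-\gamma(c(u)-1)\big)\ge\frac{\delta\eta}2 .\tag{5}$$

Choose an entrywise mode of each of the $m$ product distributions. Let $A'$ be $A$ without these modes, so that $|A'|\ge N/2$. For a given component and $v\in A'$, reset one entry in which $v$ differs from the mode to its modal value. The new table is at least as probable, and it lies outside $A$ by isolation. Each table arises in this way at most $nq^2$ times. Summing over the components gives $\mu(A')\le nq^2\eta$.

Let $e_v$ be the transition from $(\mathbf 1,x_v)$ to $(0,v(x_v))$. Properties 2 and 3, together with (3), give
$$\sum_{v\in A'}K'(e_v)\le(nq^2+\Delta)\eta,\qquad K(e_v)=\frac1{sN},\qquad\tilde P(e_v)\ge\frac\gamma{sN}.$$

If $(nq^2+\Delta)\eta\ge1/(4s)$, then (5) is at least $\delta/(8s(nq^2+\Delta))$. Otherwise the average of $K'(e_v)/K(e_v)$ over $A'$ is at most $1/2$. Since $\psi$ is convex and decreases on $(0,1]$, the first term in (4) is then at least $\gamma\psi(1/2)/(2s)$. In both cases
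$$\Phi^m_{CII}(\tilde P)-\Phi_{CII}(\tilde P)\ge\frac{c_0}{n^2\Delta}$$
with $c_0>0$ independent of $n$.

**Step 4: Positivity.** Mix the transition kernel of $\tilde P$ with a vanishing amount of the uniform kernel. The resulting systems converge to $\tilde P$, because $\pi$ is unique. The function $\Phi^m_{CII}$ is lower semicontinuous, since $D$ is jointly lower semicontinuous and $\mathcal K^m$ is compact. The function $\Phi_{CII}$ is upper semicontinuous, since it is the infimum of the continuous functions $D(\cdot\,\|\,K)$ over strictly positive $K\in\mathcal K$.

Hence $\varepsilon(n,m)\ge c_0n^{-2}q^{-(\rho-1+\epsilon)n}$. As $\epsilon$ was arbitrary, the theorem follows. ∎

### Proof of Theorem 2.3

The upper bound combines exact matching of some moments with a sampling estimate for the rest. The following lemma is in the spirit of References [13, 14].

**Lemma 3.** *Let $\nu$ be a finitely supported distribution. Let $V$ be a space of real functions of dimension at most $r$ that contains the constants, and let $b$ be a function with values in a Euclidean space. Then some distribution $\nu'$ on fewer than $3r$ points of the support of $\nu$ has the same means as $\nu$ on $V$ and satisfies*
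$$\|\mathbb E_{\nu'}b-\mathbb E_\nu b\|^2\le\frac2r\,\mathbb E_\nu\|b\|^2 .$$

*Proof of Lemma 3.* Split atoms so that $p_j^0=r\nu_j\le1$ for all $j$. Minimize
$$\Psi(p)=\Big\|\sum_j(p_j-p_j^0)b_j\Big\|^2+2\sum_jp_j(1-p_j)\|b_j\|^2$$
over the vectors $p$ with entries in $[0,1]$ for which $p-p^0$ annihilates $V$. Choose a minimizer with the smallest number $s$ of fractional entries.

On these entries the quadratic part of $\Psi$ is $\|\sum z_jb_j\|^2-2\sum z_j^2\|b_j\|^2$. Suppose that $s\ge2r$. The Gram matrix of the normalized nonzero $b_j$ has trace at most $s$, so fewer than $s/2$ of its eigenvalues exceed 2. The quadratic part is therefore nonpositive on a subspace of dimension greater than $r$.

This subspace contains a nonzero direction that annihilates $V$. Along it $\Psi$ is concave and has an interior minimum, so it is constant. Moving until another entry reaches 0 or 1 contradicts the choice of $s$.

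Hence $s<2r$. Since $\sum_jp_j=r$, at most $r$ entries equal 1. The distribution $\nu'=p/r$ satisfies the claim, because $\Psi(p)\le\Psi(p^0)\le2r\,\mathbb E_\nu\|b\|^2$. ∎

**Upper bound.** For $\rho\le2-1/q$ we use Proposition 2. Otherwise fix $\theta$ with $1-1/q<\theta<R^{-1}(\rho)$. Put $\tau=\lfloor\theta n\rfloor$ and
$$r=\sum_{t\le\tau}\binom nt(q^2-q)^t=q^{R(\theta)n+o(n)},$$
$$B=\sum_{t>\tau}\binom nt(q-1)^t=q^{(R(\theta)-\theta)n+o(n)}.$$
For large $n$ we have $3r\le m=\lfloor q^{\rho n}\rfloor$.

Consider a system with kernel $K=K_\nu$ and stationary distribution $\pi$. Let $V\subseteq L^2(\nu)$ be spanned by the functions of at most $\tau$ entries from distinct nodes. Then $\dim V\le r$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

For fixed $x$, the $q^n$ functions $e_{xy}(v)=1[v(x)=y]/\sqrt{K(y|x)}$ are orthonormal. Their span meets $V$ in dimension at least $q^n-B$, because $V$ contains every function of at most $\tau$ coordinates of $v(x)$. Thus $\sum_y\|\Pi e_{xy}\|^2\le B$.

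Apply Lemma 3 to $b=(\sqrt{\pi(x)}\,\Pi e_{xy})_{x,y}$. Since $e_{xy}-\Pi e_{xy}\in V$, the kernel $K'=K_{\nu'}$ satisfies
$$\sum_{x,y}\pi(x)\frac{(K'(y|x)-K(y|x))^2}{K(y|x)}\le\frac{2B}r .$$
Add the uniform kernel as one more component, to obtain $K''=(K'+q^{-2n})/(1+q^{-n})\in\mathcal K^m$. Then
$$D(\tilde P\,\|\,K'')\le q^{-n}+\sum_{x,y}\pi(x)\Big(K\log\frac K{K'+q^{-2n}}-K+K'\Big).$$
Where $K'\ge K/2$, the bracket is at most $2(K-K')^2/K$. Elsewhere it is at most $2nK\log q\le8n(\log q)(K-K')^2/K$. Hence
$$\varepsilon_0(n,m)\le q^{-n}+16n(\log q)B/r=q^{-\theta n+o(n)}.$$
Letting $\theta$ increase to $R^{-1}(\rho)$ proves the upper bound.

**Lower bound.** We use a Gilbert–Varshamov packing. Fix $1\le t\le k\le n$. Let $\mathcal V'$ be the set of tables in which each node $i>k$ has a constant output $v_i$. Choose a real orthonormal basis $h_0=1,h_1,\dots,h_{q-1}$ for the uniform distribution on $\mathbb Z_q$. It satisfies $\sum_{s\ge1}h_s(c)^2=q-1$ for every $c$.

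Consider the pairs $\alpha=(s,u)$ in which $s\in\{0,\dots,q-1\}^n$, the set $T=\{i\le k:s_i\ne0\}$ has $t$ elements, and $u\in\mathbb Z_q^T$. Their number is
$$N=\binom kt(q^2-q)^tq^{n-k}.$$
Define
$$g_\alpha(v)=\prod_{i\in T}h_{s_i}(v_i(u_i))\prod_{i>k}h_{s_i}(v_i),\qquad \phi_\alpha(x,y)=1[x_T=u]\prod_ih_{s_i}(y_i).$$
For uniform $v\in\mathcal V'$ we have $\mathbb E[g_\alpha\mid v(x)=y]=\phi_\alpha(x,y)$. Under the uniform distribution on $\mathcal X\times\mathcal Y$, the $\phi_\alpha$ are orthogonal with squared norm $q^{-t}$. Pointwise, $\sum_\alpha g_\alpha^2=N$ and $\sum_\alpha\phi_\alpha^2=Nq^{-t}$.

For $\xi\in\{\pm1\}^N$ put $g_\xi=\sum_\alpha\xi_\alpha g_\alpha$ and $\phi_\xi=\sum_\alpha\xi_\alpha\phi_\alpha$. Let $\ell=2\log(8q^{qn})$. By Hoeffding's inequality and a union bound, at least half of all $\xi$ satisfy
$$\max|g_\xi|\le\sqrt{N\ell},\qquad\max|\phi_\xi|\le\sqrt{Nq^{-t}\ell}.$$
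For these $\xi$, the function $1+g_\xi/(2\sqrt{N\ell})\ge1/2$ is a density with respect to the uniform distribution on $\mathcal V'$. Its kernel is
$$K_\xi=q^{-n}\Big(1+\frac{\phi_\xi}{2\sqrt{N\ell}}\Big)\ge\frac{q^{-n}}2 .$$

A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. We can therefore select at least $\frac12e^{N/8}$ of these $\xi$ at pairwise Hamming distance at least $N/4$. In the norm $\|K\|=q^{-n}\sum_{x,y}|K(y|x)|$, any two of their kernels satisfy
$$\|K_\xi-K_{\xi'}\|\ge\frac1{2\sqrt{N\ell}}\cdot\frac{\mathbb E(\phi_\xi-\phi_{\xi'})^2}{\max|\phi_\xi-\phi_{\xi'}|}\ge\frac{q^{-t/2}}{4\ell}=:4\delta .$$

The set $\mathcal K^m$ is described by $m(1+nq^2)$ parameters in $[0,1]$. Changing each by at most $\delta/(m+nq)$ moves the kernel by at most $\delta$. For $m\le d^n$, it follows that $\mathcal K^m$ is covered by $\exp(O(mn^2))$ sets of diameter at most $\delta$.

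If $N/(mn^2)\to\infty$, then for large $n$ some selected $K_\xi$ has distance greater than $\delta$ from $\mathcal K^m$. Its stationary distribution is at least $q^{-n}/2$ everywhere. The inequalities of Pinsker and Jensen give
$$\varepsilon_0(n,m)\ge\delta^2/4=q^{-t-o(n)} .$$

It remains to choose $k$ and $t$. Take $\rho'$ slightly larger than $\rho$.

- If $\rho<2-1/q$, let $t=\lfloor(\rho'-1)n\rfloor$ and $k=\lfloor t/(1-1/q)\rfloor$.
- If $\rho\ge2-1/q$, let $t=\lfloor R^{-1}(\rho')n\rfloor$ and $k=n$.

In both cases $N=q^{\rho'n+o(n)}$, so the estimate applies. Letting $\rho'$ decrease to $\rho$ completes the proof. ∎
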